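# The Limits of the Classification Framework for Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Density level detection can be reduced to binary classification by drawing artificial samples from the reference measure. We ask what this reduction loses when the aim is to compete with a given class of sets, uniformly over all densities. For every reference measure and every class, the best limiting regret of classifiers of finite VC dimension is an explicit number $\kappa$, attained by histograms. Our main result is that the same number limits every algorithm that does not memorize training samples: the regret plus the number of samples traceable from the output is at least $\kappa$. Hence $\kappa$ is also the exact limiting regret under differential privacy. In contrast to classification, pure and approximate privacy therefore permit the same problems to be solved. The loss can be total: periodic patterns of unknown frequency and phase are learnable at rate $\sqrt{\log n/n}$, although their $\kappa$ is maximal. Finally, every VC class is privately learnable for each fixed reference measure, but already in VC dimension two no sample size serves all reference measures.

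**Keywords:** anomaly detection, density levels, classification, differential privacy, memorization

## 1. Introduction

An anomaly detector observes samples from an unknown distribution $Q$ and returns a set of inputs that it considers normal. In density level detection (DLD), $Q$ has a density $h$ with respect to a known reference distribution $\mu$, and the ideal normal set is $\{h>\rho\}$. Steinwart, Hush and Scovel (2005) showed that this is a classification problem in which $Q$ supplies the positive samples and $\mu$ the negative ones. They thereby justified the practice of adding artificial samples and training a classifier, which has since been analyzed for neural networks by Zhou et al. (2024).

Without assumptions on $h$, finite sample guarantees have to be relative to a class $\mathcal F$ of sets. They are known when $\mathcal F$ has finite VC dimension (see e.g. Scott and Nowak, 2006; Kalan and Kpotufe, 2024; Gao et al., 2025). However, a classifier of finite VC dimension can cope with all pairs of class distributions, whereas in DLD one of the two is fixed. This suggests a question which, to our knowledge, has not been asked. *If some algorithm can compete with $\mathcal F$, can a classifier trained on real and artificial samples do so too, when its hypothesis class may be tailored to $\mathcal F$, $\mu$ and the sample size? If not, what must a successful algorithm do instead?*

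We show that the first answer is no, and we compute the loss $\kappa$ exactly. The second answer is that the algorithm must memorize individual training samples. This also determines which DLD problems can be solved with differential privacy, a relevant constraint for medical or network data.

In classification, pure privacy is governed by the representation dimension (Beimel et al., 2019) and approximate privacy by the Littlestone dimension (Alon et al., 2022), and the two differ (Feldman and Xiao, 2015). Public knowledge is known to help when public and private samples have the same distribution (Alon et al., 2019), or when the input distribution satisfies a density bound or a generalization of it (Haghtalab et al., 2020; Blanchard et al., 2026). We impose no such bound. Closest to our setting is the work of Bassily et al. (2020), who learn halfspaces when only one of the two classes is private. Our characterization covers all classes, and we also show that their theorem does not extend to VC classes.

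Our proofs draw on two lines of work. Adams and Nobel (2012) and van Handel (2013) used weak compactness to extract independent sets from a class that no finite partition approximates. We give a probabilistic version of this construction. We then use a tracing argument in the spirit of fingerprinting codes (Tardos, 2008; Bun et al., 2014). The idea of forcing memorization by hiding relevant coordinates among irrelevant ones appears, for specific tasks, in Brown et al. (2021).

## 2. Classifiers Are No Better Than Histograms

Let $(X,\mathcal A,\mu)$ be any probability space, let $\rho>0$, and let $\mathcal Q$ be the set of distributions having a $\mu$-density. A *decision function* is a measurable $g:X\to[0,1]$, where $g(x)$ is the probability of declaring $x$ normal. We identify sets with their indicators and write $Q(g):=\int g\,dQ$. The *excess mass* of $g$ is
$$\mathcal E_Q(g):=Q(g)-\rho\mu(g),$$
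and $\mathcal E_Q(\mathcal G)$ denotes its supremum over a class $\mathcal G$. By Steinwart et al. (2005, Prop. 7), the classification risk of a set $A$ is $(1-\mathcal E_Q(A))/(1+\rho)$. All regrets below thus become excess classification risks after division by $1+\rho$.

Throughout, $\mathcal F\subset\mathcal A$ is a nonempty class with $0<\mu(A)\le1/\rho$ for all $A\in\mathcal F$. Every non-null $\rho$-level set satisfies this, and sets violating it are never better than $\emptyset$.

**Definition 1** *A* detector *$\mathcal D$ is a randomized map from training sets $T\in X^n$ to decision functions $g_T$. Formally, it is a Markov kernel for the $\sigma$-algebra generated by the maps $g\mapsto Q(g)$, $Q\in\mathcal Q$. Its* regret *is*
$$\operatorname{Reg}(\mathcal D):=\sup_{Q\in\mathcal Q}\Big(\mathcal E_Q(\mathcal F)-\mathbb E_{T\sim Q^n}\,\mathcal E_Q(g_T)\Big).$$

**Definition 2** *For a finite measurable partition $\pi$ of $X$, let $A^\pi$ be the union of the cells $C\in\pi$ with $\mu(A\cap C)>0$. We write*
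$$\kappa_\pi:=\sup_{A\in\mathcal F}\Big(\min\{1,\rho\mu(A^\pi)\}-\rho\mu(A)\Big)$$
*and call $\kappa:=\inf_\pi\kappa_\pi$ the* histogram gap *of $\mathcal F$.*

We always have $0\le\kappa\le\min\{1,\rho\}$. For $\rho\le1$ the definition reads
$$\kappa=\rho\,\inf_\pi\sup_{A\in\mathcal F}\mu(A^\pi\setminus A).$$
In this case $\kappa=0$ means that, to every accuracy, finitely many sets approximate all members of $\mathcal F$ from outside. Such sets are known as containers (Braverman et al., 2021; Dutta et al., 2022).

Recall that $\mathcal D$ is *$(\varepsilon,\delta)$-private* if $\Pr(g_T\in E)\le e^\varepsilon\Pr(g_{T'}\in E)+\delta$ for all events $E$ and all $T,T'$ differing in one sample. We begin with the easy upper bound.

**Proposition 3** *Let $\pi$ have $N$ cells. The histogram rule, which returns the union of the cells whose empirical frequency exceeds $\rho\mu(C)$, has regret at most $\kappa_\pi+\sqrt{N/n}$. For every $\varepsilon>0$ it can be made $(\varepsilon,0)$-private at an additional cost of $2N/(\varepsilon n)$.*

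**Proof** Since $Q(A)\le Q(A^\pi)$ and $Q(A)\le1$, the better of $A^\pi$ and $\emptyset$ has excess mass at least
$$Q(A)-\min\{1,\rho\mu(A^\pi)\}\ge\mathcal E_Q(A)-\kappa_\pi .$$
Let $\hat Q(C)$ be the frequency used by the rule. Relative to the best union of cells, a wrong decision on $C$ costs $|Q(C)-\rho\mu(C)|\le|\hat Q(C)-Q(C)|$. The expected sum of these errors is at most $\sqrt{N/n}$. Adding independent Laplace noise of scale $2/(\varepsilon n)$ to the frequencies gives privacy (Dwork et al., 2006) and increases the expected sum by at most $2N/(\varepsilon n)$. ∎

If $\mu(C)$ is estimated from $n'$ artificial samples, the bound grows by $\rho\sqrt{N/n'}$. The noiseless rule is then empirical risk minimization on real and artificial samples over a finite class.

Both of our lower bounds rest on the next lemma. It produces arbitrarily many *independent* random members of $\mathcal F$, all of which fit one random point better than any fixed set can.

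**Lemma 4** *Let $0<\eta<\kappa/2$. There exist $Q_0\in\mathcal Q$ and $e_0\ge0$, with $\mathcal E_{Q_0}(g)\le e_0$ for all decision functions $g$, such that the following holds. For every $K\in\mathbb N$, some probability space carries a point $\xi$ with law $Q_0$ and mutually independent random sets $A_1,\dots,A_K$, each taking finitely many values in $\mathcal F$, with*
$$\Pr(\xi\in A_t)-\rho\,\mathbb E\mu(A_t)\ge e_0+\kappa-3\eta,\qquad t=1,\dots,K. \tag{1}$$

**Proof** For every $\pi$ choose $B_\pi\in\mathcal F$ such that $a_\pi:=\mu(B_\pi^\pi)$ satisfies
$$\min\{1,\rho a_\pi\}-\rho\mu(B_\pi)\ge\kappa-\eta .$$
Then $a_\pi\ge\kappa/(2\rho)$, so the densities $h_\pi:=1_{B_\pi^\pi}/a_\pi$ are uniformly bounded. Order the partitions by refinement, and pass to a subnet along which $a_\pi\to a$ and $h_\pi\to h$ weakly in $L_2(\mu)$. The limit $h$ is a density with $h\le1/a$.

Put $dQ_0:=h\,d\mu$ and $e_0:=(1-\rho a)_+$. From $h-\rho\le(1-\rho a)h$ we get $\mathcal E_{Q_0}(g)\le e_0$ for all $g$. After passing to a tail of the subnet we also have
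$$1-\rho\mu(B_\pi)\ge(1-\rho a_\pi)_++\kappa-\eta\ge e_0+\kappa-2\eta. \tag{2}$$

By the definition of $B_\pi^\pi$, there is a density $q_\pi$ that vanishes outside $B_\pi$ and has the same integral as $h_\pi$ over each cell of $\pi$. For a simple function $\phi$ we eventually have $\int\phi q_\pi\,d\mu=\int\phi h_\pi\,d\mu$. Simple functions are dense in $L_\infty(\mu)$, and therefore $q_\pi\to h$ weakly in $L_1(\mu)$.

Let $\zeta:=\eta/(2K)$ and draw $\xi$ from $Q_0$. We construct finitely valued random indices $J_1,\dots,J_K$ inductively. Suppose that $J=(J_1,\dots,J_{t-1})$ is given, and let $\phi_l(x):=\Pr(J=l\mid\xi=x)$. For $t=1$ this is the single function $1$. All members of some tail of the subnet satisfy
$$\sum_l\Big|\int\phi_l(q_\pi-h)\,d\mu\Big|\le\zeta .$$
By Mazur's theorem, some finite convex combination $\bar q=\sum_jw_jq_j$ of members of this tail satisfies $\|\bar q-h\|_1\le\zeta$. Let $B_{t,j}\in\mathcal F$ be the set belonging to $q_j$. Define $\psi_j:=w_jq_j/\bar q$ where $\bar q>0$, and $\psi_j:=w_j$ elsewhere. Given $\xi$ and $J$, choose $J_t=j$ with probability $\psi_j(\xi)$.

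Almost surely we then have $\xi\in B_{t,J_t}$ unless $\bar q(\xi)=0$, and the latter has probability at most $\zeta$. Moreover,
$$\Pr(J=l,J_t=j)-w_j\Pr(J=l)=\int\phi_l\psi_j(h-\bar q)\,d\mu+w_j\int\phi_l(q_j-h)\,d\mu .$$
The absolute values of these numbers sum to at most $2\zeta$. By induction, the law of $(J_1,\dots,J_K)$ is within total variation distance $K\zeta$ of a product measure.

On an extended space we can therefore find independent $J_1',\dots,J_K'$ which all agree with $J_1,\dots,J_K$ with probability at least $1-K\zeta$. The sets $A_t:=B_{t,J'_t}$ satisfy $\Pr(\xi\in A_t)\ge1-\eta$, and (2) gives (1). ∎

We now turn the lemma into a family of distributions. Let $z=(z_1,\dots,z_K)$ be an independent copy of $(A_1,\dots,A_K)$. For $\sigma\subset[K]:=\{1,\dots,K\}$ define
$$P_{z,\sigma}:=\text{the law of $\xi$ given that $A_t=z_t$ for all }t\in\sigma .$$
Since we condition on an event of positive probability, $P_{z,\sigma}$ has a bounded $\mu$-density. Independence and (1) give two properties.

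- **(P1)** $P_{z,\sigma}$ depends only on $(z_t)_{t\in\sigma}$, and $P_{z,\emptyset}=Q_0$. Averaging $P_{z,\sigma}$ over $(z_t)_{t\in V}$ gives $P_{z,\sigma\setminus V}$.
- **(P2)** If $t\in\sigma$, then $\mathbb E_z\,\mathcal E_{P_{z,\sigma}}(z_t)\ge e_0+\kappa-3\eta$.

For a class $\mathcal G$ of decision functions and independent uniform signs $s_m$, we write
$$r_M(\mathcal G):=\sup_{x_1,\dots,x_M}\mathbb E\sup_{g\in\mathcal G}\frac1M\sum_{m=1}^Ms_mg(x_m).$$
This tends to zero for VC classes. It also does so for balls in the RKHS of a bounded kernel, clipped to $[0,1]$.

**Theorem 5** *If $r_M(\mathcal G)\to0$, then $\sup_{Q\in\mathcal Q}\big(\mathcal E_Q(\mathcal F)-\mathcal E_Q(\mathcal G)\big)\ge\kappa$. In particular, every detector with values in $\mathcal G$ has regret at least $\kappa$, whatever the sample size.*

**Proof** For $A\in\mathcal F$ and $Q=\mu(\,\cdot\mid A)$, the set $A$ maximizes $\mathcal E_Q$ among all decision functions. This settles the case $\kappa=0$.

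If $\kappa>0$, apply Lemma 4 and put $Q_t:=P_{z,\{t\}}$. Choose $g_t\in\mathcal G$, depending only on $t$ and $z_t$, with $\mathcal E_{Q_t}(g_t)\ge\mathcal E_{Q_t}(\mathcal G)-\eta$. We have $\mathcal E_{Q_t}(g_t)\le e_0+Q_t(g_t)-Q_0(g_t)$. By (P2), the supremum in question is thus at least $\kappa-4\eta-\Delta$, where
$$\Delta:=\frac1K\sum_{t=1}^K\mathbb E\big(Q_t(g_t)-Q_0(g_t)\big).$$

Take an $M\times K$ matrix $(s_{mt})$ of independent signs, independent of $z$. Draw $x_m$ from $P_{z,\sigma_m}$ with $\sigma_m:=\{t:s_{mt}=1\}$. Given the matrix and $z_t$, property (P1) shows that $x_m$ has law $Q_t$ if $s_{mt}=1$, and law $Q_0$ otherwise. Hence
$$\frac\Delta2=\mathbb E\,\frac1K\sum_{t=1}^K\frac1M\sum_{m=1}^Ms_{mt}g_t(x_m).$$
Let $\hat u$ be the empirical distribution of the $K$ columns, and let $u$ be the uniform distribution on $\{-1,1\}^M$. For every realization, the quantity under the expectation is at most $r_M(\mathcal G)+\|\hat u-u\|_1$. Therefore $\Delta\le2r_M(\mathcal G)+2\sqrt{2^M/K}$. We let $K\to\infty$, then $M\to\infty$, and finally $\eta\to0$. ∎

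**Remark 6** *Taking $\mathcal G=\mathcal F$ shows that every VC class has $\kappa=0$. This is a one-sided form of the theorem of Adams and Nobel (2012). Conversely, for countable VC classes $\mathcal G$, Theorem 5 can be deduced from their result. The advantage of Lemma 4 is that it also handles algorithms whose outputs are unrestricted, as we show next.*

## 3. Beating the Histogram Requires Memorization

We measure memorization by membership tests. A test may depend on $Q$. It receives the output of the detector together with a training set, and it has to decide whether the $i$-th entry was really used in training.

**Definition 7** *Let $x_0,\dots,x_n$ be i.i.d. from $Q$, let $T=(x_1,\dots,x_n)$, and let $T^i$ be $T$ with $x_i$ replaced by $x_0$. For $\lambda\ge1$ put*
$$\operatorname{Mem}_\lambda(\mathcal D):=\sup_{Q\in\mathcal Q}\ \sup_{\tau_1,\dots,\tau_n}\ \sum_{i=1}^n\Big(\mathbb E\,\tau_i(g_T,T)-\lambda\,\mathbb E\,\tau_i(g_T,T^i)\Big),$$
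*where the $\tau_i$ are measurable with values in $[0,1]$. We define $\operatorname{Mem}(\mathcal D):=\inf_\lambda\operatorname{Mem}_\lambda(\mathcal D)$.*

To interpret this, suppose that $\operatorname{Mem}(\mathcal D)>s>0$, and take $\lambda=n/\beta$ for an arbitrarily small $\beta>0$. Then, for some $Q$, there are tests which confirm more than $s$ training samples in expectation, although each accepts a fresh sample with probability at most $\beta$.

**Lemma 8** *An $(\varepsilon,\delta)$-private detector with $\varepsilon<\infty$ satisfies $\operatorname{Mem}(\mathcal D)\le n\delta$. A detector whose mutual information $I:=\sup_QI(g_T;T)$ is finite satisfies $\operatorname{Mem}(\mathcal D)=0$.*

**Proof** The pairs $(g_T,T^i)$ and $(g_{T^i},T)$ have the same law, so the first assertion follows with $\lambda=e^\varepsilon$.

For the second, the Kullback–Leibler divergence of the law of $(g_T,T)$ from that of $(g_T,T^i)$ equals $I(g_T;x_i\mid x_j,\,j\in[n]\setminus\{i\})\le I$. If a test has means $a$ and $b$ under these laws, data processing gives $a\log(1/b)\le I+\log2$. Since $a-\lambda b>0$ forces $b<1/\lambda$, we obtain $\operatorname{Mem}_\lambda(\mathcal D)\le n(I+\log2)/\log\lambda$ for $\lambda>1$. ∎

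We also need a random subset of $[K]$ whose distribution is hardly affected by removing a typical copy of itself, however large $K$ is. For $0<p\le1/2$, let $\Pi$ be the following law. Draw a rate $u$ uniformly from $(0,p)$, and then include each $t\in[K]$ independently with probability $u$.

**Lemma 9** *If $\sigma,\sigma'$ are independent with law $\Pi$, then every $f:2^{[K]}\to[0,1]$ satisfies*
$$\mathbb E_{\sigma'}\big|\mathbb E_\sigma f(\sigma)-\mathbb E_\sigma f(\sigma\setminus\sigma')\big|\le2p .$$

**Proof** Let $F(u)$ be the mean of $f$ at rate $u$, and fix the rates $u,u'$ of $\sigma,\sigma'$. Then $\sigma\setminus\sigma'$ has rate $v:=u(1-u')$. The indicators of $t\in\sigma\setminus\sigma'$ and $t\in\sigma'$ have a correlation $c$ with
$$c^2=\frac{uu'}{1-v}\le2p^2 .$$
We use the tensorization of maximal correlation (Witsenhausen, 1975). Let $(\chi_S)$ and $(\chi'_S)$ be the orthonormal bases of products of standardized bits at rates $v$ and $u'$. Then $\mathbb E(\chi_S(\sigma\setminus\sigma')\mid\sigma')=c^{|S|}\chi'_S(\sigma')$. Expanding $f$ shows that $\mathbb E(f(\sigma\setminus\sigma')\mid\sigma')$ has mean $F(v)$ and variance at most $c^2/4\le p^2$. Its mean absolute deviation from $F(v)$ is therefore at most $p$.

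For fixed $u'$, the laws of $u$ and $u(1-u')$ are at total variation distance $u'$. Hence $|\mathbb E_uF(u)-\mathbb E_uF(u(1-u'))|\le p$. Averaging over the rates and using the triangle inequality gives the assertion. ∎

We can now state our main result.

**Theorem 10** *For all $\mu$, $\rho$, $\mathcal F$ and $n$, every detector satisfies*
$$\operatorname{Reg}(\mathcal D)+\operatorname{Mem}(\mathcal D)\ \ge\ \kappa .$$
*In particular, every $(\varepsilon,\delta)$-private detector has regret at least $\kappa-n\delta$, however large $\varepsilon<\infty$ is.*

In the proof, one of the sets $z_t$ fits the whole population, while very many others fit the training set by chance.

**Proof** The case $\kappa=0$ is treated as in Theorem 5. Otherwise fix $\lambda\ge1$, $0<\eta<\kappa/2$, $0<p\le1/2$ and $M\in\mathbb N$. The probability that $M$ independent sets with law $\Pi$ have no common element is $\mathbb E(1-u_1\cdots u_M)^K$. Choose $K$ so large that this is at most $\eta$, and apply Lemma 4.

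*The distribution.* Draw $\omega_1,\dots,\omega_M$ from $\Pi$, independently of each other and of $z$, and put
$$Q:=\frac1M\sum_{m=1}^MP_{z,\omega_m}.$$
If the $\omega_m$ have a common element $t$, then (P2) gives $\mathbb E_z\mathcal E_Q(z_t)\ge e_0+\kappa-3\eta$. Since $\mathcal E_Q(\mathcal F)\in[-1,1]$, it follows that $\mathbb E\,\mathcal E_Q(\mathcal F)\ge e_0+\kappa-5\eta$. Together with $\mathcal E_{Q_0}(g_T)\le e_0$, this yields
$$\operatorname{Reg}(\mathcal D)\ge\kappa-5\eta-\mathbb E\big(Q(g_T)-Q_0(g_T)\big). \tag{3}$$

We generate $x_0,\dots,x_n$ by choosing independent uniform indices $m_i\in[M]$, setting $\sigma_i:=\omega_{m_i}$, and drawing $x_i$ from $P_{z,\sigma_i}$. Let $\tilde{\mathbb E}$ refer to the same experiment conditioned on the indices being distinct. In it, $\sigma_0,\dots,\sigma_n$ are i.i.d. with law $\Pi$ and independent of $z$. For $[0,1]$-valued random variables, $\mathbb E$ and $\tilde{\mathbb E}$ differ by at most $\theta:=(n+1)^2/M$.

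*A telescoping sum.* Write $U_0:=\emptyset$ and $U_i:=\sigma_1\cup\dots\cup\sigma_i$, and define
$$G(g,U):=\mathbb E_{\sigma\sim\Pi}\,P_{z,\sigma\setminus U}(g),\qquad d_i(g;\sigma_1,\dots,\sigma_i):=\big|G(g,U_{i-1})-G(g,U_i)\big| .$$
Both functions take values in $[0,1]$. On the one hand,
$$\mathbb E\,Q(g_T)=\mathbb E\,P_{z,\sigma_0}(g_T)\le\tilde{\mathbb E}\,G(g_T,\emptyset)+\theta .$$
On the other hand, given $\sigma_1,\dots,\sigma_n$, the output $g_T$ is independent of $(z_t)_{t\notin U_n}$. By (P1), the measure $P_{z,\sigma\setminus U_n}$ depends only on these coordinates and has mean $Q_0$. Thus
$$\tilde{\mathbb E}\,G(g_T,U_n)=\tilde{\mathbb E}\,Q_0(g_T)\le\mathbb E\,Q_0(g_T)+\theta .$$
Telescoping from $U_0$ to $U_n$ and returning to $\mathbb E$, we find
$$\mathbb E\big(Q(g_T)-Q_0(g_T)\big)\le\sum_{i=1}^n\mathbb E\,d_i(g_T;\sigma_1,\dots,\sigma_i)+(n+2)\theta. \tag{4}$$

*Fresh samples.* Under $\tilde{\mathbb E}$, the set $\sigma_0$ is independent of $(z,\sigma_1,\dots,\sigma_n,g_T)$. Applying Lemma 9 conditionally to $f(\sigma):=P_{z,\sigma\setminus U_{i-1}}(g_T)$ gives
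$$\mathbb E\,d_i(g_T;\sigma_1,\dots,\sigma_{i-1},\sigma_0)\le2p+\theta. \tag{5}$$

*The tests.* Fix $z$ and $\omega_1,\dots,\omega_M$, and hence $Q$. The pairs $(\sigma_j,x_j)$ are then i.i.d., and $g_T$ depends on them only through $T$. Define $\tau_i(g,y_1,\dots,y_n)$ as the mean of $d_i(g;\sigma_1',\dots,\sigma_i')$, where each $\sigma'_j$ is drawn independently from the conditional law of $\sigma_1$ given $x_1=y_j$.

Then $\tau_i(g_T,T)$ has the same mean as $d_i(g_T;\sigma_1,\dots,\sigma_i)$, and $\tau_i(g_T,T^i)$ has the same mean as $d_i(g_T;\sigma_1,\dots,\sigma_{i-1},\sigma_0)$. We apply Definition 7, average over $z$ and the $\omega_m$, and use (5) to obtain
$$\sum_{i=1}^n\mathbb E\,d_i(g_T;\sigma_1,\dots,\sigma_i)\le\operatorname{Mem}_\lambda(\mathcal D)+\lambda n(2p+\theta).$$
Combining this with (3) and (4) gives
$$\operatorname{Reg}(\mathcal D)+\operatorname{Mem}_\lambda(\mathcal D)\ge\kappa-5\eta-\lambda n(2p+\theta)-(n+2)\theta .$$
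We let $\eta,p\to0$ and $M\to\infty$, and then take the infimum over $\lambda$. The last assertion follows from Lemma 8. ∎

**Corollary 11** *Let $\varepsilon>0$, $\varepsilon\le\varepsilon_n<\infty$ and $n\delta_n\to0$. For each of the following families of detectors, the infimum of the regret converges to $\kappa$ as $n\to\infty$:*

*i) histogram rules;*

*ii) detectors with values in some VC class, which may depend on $n$;*

*iii) $(\varepsilon,0)$-private detectors;*

*iv) $(\varepsilon_n,\delta_n)$-private detectors;*

*v) detectors with $\sup_QI(g_T;T)<\infty$.*

*Thus each family achieves vanishing regret if and only if $\kappa=0$.*

**Proof** For every $\pi$, each family contains one of the two rules of Proposition 3. This gives the upper bound. The lower bounds follow from Theorem 5, Lemma 8 and Theorem 10. ∎

By Remark 6, every VC class is therefore learnable with pure privacy once $\mu$ is fixed. Steinwart et al. (2005) also consider reference measures that are unknown and can only be sampled. In that case one needs a sample size that works for all $\mu$. Without privacy every VC class has one, and with privacy halfspaces have one (Bassily et al., 2020). The following theorem, proved in the appendix, shows that this fails for general VC classes under privacy, even with unlimited artificial samples.

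**Theorem 12** *Let $\rho=1$. For every $n$ there are a finite set $X$ and a class $\mathcal F$ of VC dimension at most $2$ such that, for the uniform distribution $\mu$, every $(1,\frac1{5000n^3})$-private detector on $n$ samples has regret at least $1/20$.*

## 4. Examples

The histogram gap is usually easy to compute. For convex sets in $[0,1]^d$ with uniform $\mu$, fine grids give $\kappa=0$, although the VC dimension is infinite for $d\ge2$.

For categorical data, let $\mathcal F=\{A_1,A_2,\dots\}$ consist of $\mu$-independent features with $\mu(A_k)\to0$. If $\sum_k\mu(A_k)<\infty$, the partitions generated by $A_1,\dots,A_K$ and $\bigcup_{k>K}A_k$ show that $\kappa=0$. Suppose instead that the sum diverges. By the Borel–Cantelli lemma, the features that almost surely miss a given non-null cell have summable measures. For every $\pi$, infinitely many $k$ therefore satisfy $\mu(A_k^\pi)=1$, and so $\kappa=\min\{1,\rho\}$. This regret is already achieved by one of the constant outputs $X$ and $\emptyset$.

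It remains to show that $\kappa$ can be beaten. Suppose that normal events occur in short bursts with unknown frequency and phase. Let $\mu$ be the uniform distribution on $[0,1)$, let $\|\cdot\|$ be the distance to the nearest integer, and fix an integer $q_0\ge\max\{2,\sqrt{2\rho}\}$. Let $\mathcal F$ consist of the sets
$$A_{q,\vartheta}:=\{x:\|qx-\vartheta\|\le q^{-2}\},\qquad q\in\mathbb N,\quad q>q_0,\quad\vartheta\in[0,1).$$

**Proposition 13** *For this class the following statements hold:*

*i) $\kappa=\min\{1,\rho\}$.*

*ii) Some detector on $n=2m$ samples has regret at most $(1+4\rho)/m+\sqrt{\log(2m^2)/(2m)}$.*

*iii) If $\rho=1$ and $n\delta\le1/2$, some $(0,\delta)$-private detector has regret at most $\kappa-n\delta+4/q_0$.*

**Proof** *i)* For a cell $C$, the function $u_q(y):=q^{-1}\sum_{j=0}^{q-1}1_C((y+j)/q)$ has Fourier coefficients $\hat1_C(qk)$, $k\in\mathbb Z$. It therefore converges to $\mu(C)$ in $L_2$ as $q\to\infty$. Given $\pi$ and a large $q$, the functions belonging to the non-null cells are thus simultaneously positive on a set of positive measure. Choose $\vartheta$ such that the arc $\{y:\|y-\vartheta\|\le q^{-2}\}$ meets this set in positive measure. Since $\mu(A_{q,\vartheta}\cap C)$ is the integral of $u_q$ over the arc, we get $\mu(A_{q,\vartheta}^\pi)=1$. On the other hand, $\mu(A_{q,\vartheta})=2q^{-2}\to0$.

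*ii)* The set
$$N_k(y):=\bigcup_{q>k}\{x:\|q(x-y)\|\le2q^{-2}\}$$
has measure at most $4/k$. It includes every $A_{q,\vartheta}$ with $q>k$ that contains $y$. We take as candidates the sets $N_m(x_1),\dots,N_m(x_m)$ and the sets $\{x:\|qx-j/m\|\le q^{-2}+1/m\}$ with $q,j\in[m]$.

Let $A=A_{q,\vartheta}$ and $a:=Q(A)$. If $q\le m$, some candidate includes $A$ and exceeds it by at most $2/m$ in measure. If $q>m$, then with probability at least $1-(1-a)^m$ some $N_m(x_i)$ includes $A$, and we have $a(1-a)^m\le1/m$. In both cases the best candidate has expected excess mass at least $\mathcal E_Q(A)-(1+4\rho)/m$.

We return the candidate with the largest empirical excess mass on the remaining $m$ samples. As there are at most $2m^2$ candidates, Hoeffding's maximal inequality bounds the additional loss by $\sqrt{\log(2m^2)/(2m)}$.

*iii)* With probability $n\delta$, return $N_{q_0}(x_i)$ for a uniformly chosen $i$, and otherwise return $\emptyset$. Each sample is used with probability $\delta$, so this detector is $(0,\delta)$-private. If $A\in\mathcal F$ has $Q(A)=a$, the expected excess mass is at least $n\delta a^2-4/q_0$. Finally, $a-n\delta a^2\le1-n\delta$ on $[0,1]$. ∎

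In the worst case over $Q$, neither a classifier of finite VC dimension nor a purely private detector thus improves on ignoring the data, whereas retaining a single sample gives an almost parametric rate. Since $q_0$ is arbitrary, part *iii)* shows that the coefficient of $\operatorname{Mem}(\mathcal D)$ in Theorem 10 cannot be reduced.

The criterion is one-sided. For $\rho\le1$, the complements of the sets $A_{q,\vartheta}$ have $\kappa=0$: those with large $q$ almost fill $X$, and a fine grid handles the others. Hence no notion invariant under complements, such as bracketing entropy, can characterize private DLD.

## 5. Discussion

The classification risk of Steinwart et al. (2005) remains our performance measure throughout. What we have determined is how far classification *algorithms* can go with it.

- For every $\mu$, $\rho$ and $\mathcal F$, classifiers of finite VC dimension achieve in the limit exactly the guarantee of histograms. This can be the trivial guarantee even when the problem is learnable.
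- Any improvement requires memorizing training samples, and the trade-off in Theorem 10 is sharp.
- For a fixed reference measure, pure and approximate privacy have the same limiting regret. The required sample size cannot be bounded in terms of the VC dimension alone.

Our results concern guarantees that are uniform in $Q$, so they do not conflict with universal consistency. The densities in our lower bounds are bounded, but not uniformly so, and the membership tests know $Q$ and the other training samples. We have not determined the optimal rate of convergence to $\kappa$.

## Appendix A. Proof of Theorem 12

We use three known facts.

- **(F1)** An *interior point* of $y_1,\dots,y_N\in[m]$ is an integer in $[\min_iy_i,\max_iy_i]$. For every $N$ and all sufficiently large $m$, no $(1/5,\,1/(50N^2))$-private algorithm finds one with probability at least $3/4$ on every input (Bun et al., 2015).
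- **(F2)** Running a $(1,\delta)$-private algorithm on $n$ of $N$ entries, chosen uniformly without replacement, is $((e-1)n/N,\ \delta n/N)$-private (Balle et al., 2018).
- **(F3)** For all $\ell$ and all even $D_1,D_2\ge4$, there are arbitrarily large finite sets carrying edge-disjoint graphs $H_1,H_2$ with the following properties. Their union has no cycle of length at most $\ell$, the graph $H_k$ is $D_k$-regular, and its transition matrix $P_k$ has norm at most $3/\sqrt{D_k}$ on functions of mean zero.

To obtain (F3), generate $H_k$ by $D_k/2$ independent random permutations. The norm bounds hold with probability tending to one (Friedman, 2008). The numbers of short cycles in the union, including loops and double edges, converge to independent Poisson variables (Dumitriu et al., 2013). They therefore all vanish with probability bounded away from zero.

**Proof of Theorem 12** Let $N:=100n^2$ and choose $m$ according to (F1). Apply (F3) with
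$$\ell=2m+2,\qquad D_1\ge\max\{100m,1200^2\},\qquad D_2\ge3600D_1^{m+1},$$
and a vertex set $X$ with $|X|\ge100mD_2$. For a path $\gamma$ with $m$ vertices in $H_1$, let $A_\gamma$ be the set of $H_2$-neighbors of its vertices. Let $\mathcal F$ consist of these sets. Each has measure at most $1/100$.

*The VC dimension.* Let three distinct points $x,x',x''\in A_\gamma$ be $H_2$-neighbors of vertices $v,v',v''$ occurring in this order on $\gamma$, possibly with ties. Then $x,v,\dots,v'',x''$ is a non-backtracking walk of length at most $m+1$. Since there are no short cycles, it is the only such walk from $x$ to $x''$. Every path $\tilde\gamma$ with $x,x''\in A_{\tilde\gamma}$ therefore passes through $v'$, and so $x'\in A_{\tilde\gamma}$. Hence no three points are shattered.

*A potential.* For a decision function $g$, put
$$W:=\{v:(P_2g)(v)-\mu(g)\ge1/2\}.$$
Chebyshev's inequality gives $\mu(W)\le9/D_2$. The set $U$ of vertices within $H_1$-distance $m$ of $W$ thus has $\mu(U)\le1/400$. Consequently $P_U:=1_UP_11_U$ has norm at most $3/\sqrt{D_1}+\mu(U)\le1/200$, and
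$$\Phi_g:=\sum_{j\ge0}(100P_U)^j1_W$$
converges. This nonnegative function satisfies $\Phi_g\ge1$ on $W$ and $P_1\Phi_g\le\Phi_g/100$ on $U$.

*The reduction.* Suppose that a detector as in the theorem has regret less than $1/20$. Given $y_1,\dots,y_N\in[m]$, draw a stationary random walk $v_1,\dots,v_m$ on $H_1$. Select $n$ entries $y_i$ without replacement, and replace each by a uniform $H_2$-neighbor of $v_{y_i}$. Run the detector on these points to get $g$, and return a maximizer of $j\mapsto\Phi_g(v_j)$. By (F2), this algorithm is $(1/5,\,1/(50N^2))$-private.

To bound its failure probability we may sample with replacement, at a cost of at most $n^2/(2N)=1/200$. Given the walk, the training set is then i.i.d. from $Q:=N^{-1}\sum_iP_2(v_{y_i},\cdot)$. The walk backtracks with probability at most $m/D_1\le1/100$. Otherwise it is a path, and $\mathcal E_Q(\mathcal F)\ge0.99$. Markov's inequality for $1-\mathcal E_Q(g)\ge0$ then shows that $\mathcal E_Q(g)\ge1/2$ except with probability at most $0.12$. In that case some $v_{y_i}$ lies in $W$.

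Let $a:=\min_iy_i$ and $b:=\max_iy_i$, and condition on $g$ and $v_a,\dots,v_b$ such that one of these vertices lies in $W$. Then $\Phi^*:=\max_{a\le j\le b}\Phi_g(v_j)\ge1$. Since $g$ depends on the walk only through $v_a,\dots,v_b$, the two remaining parts are random walks started at $v_a$ and $v_b$. They cannot leave $U$. Hence the conditional means of $\Phi_g(v_{a-j})$ and $\Phi_g(v_{b+j})$ are at most $100^{-j}\Phi^*$. By Markov's inequality, some position outside $[a,b]$ reaches the value $\Phi^*$ with probability at most $2/99$.

The total failure probability is at most $1/200+1/100+0.12+2/99<1/4$, which contradicts (F1). ∎
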